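# When Does an Isotropic Covariance Function on a Sphere Guarantee Smooth Sample Paths?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothness of a spatial model is usually read off its covariance function, even when the data are not Gaussian. On spheres, Guinness and Fuentes characterized mean square differentiability through the Fourier coefficients of the covariance function and its derivatives at zero. We extend their theorem to sample paths. Fix a continuous isotropic covariance function on $\mathbb S^d$ and $2\le p<\infty$. Consider all processes with this covariance whose linear combinations have $L^p$ norms bounded by a multiple of their standard deviations, which for $p=2$ is no restriction. For every $s\ge0$, we give a necessary and sufficient condition for all these processes to have paths of class $C^s$. If $d\ge2$ and $p\ge2(d+1)/(d-1)$, or if the covariance function remains valid on $\mathbb S^{d+1}$, the condition is an explicit series test on the Fourier coefficients, equivalent to an integral test at zero, and there are analogous tests for Sobolev spaces. The exponent $2(d+1)/(d-1)$ cannot be lowered. The chordal Matérn guarantees $C^s$ paths in this class of processes exactly when $\nu>s+d/p$.

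*Keywords:* Fourier series, non-Gaussian random fields, Kolmogorov–Chentsov theorem, spherical harmonics

## 1. Introduction

Kriging requires a mean and a covariance function but no distributional assumption. Gradients, contours and extremes, on the other hand, are features of a realization. It is therefore useful to know how much the covariance function alone determines about the realizations.

For mean square properties the answer is known. Write the covariance function of an isotropic process on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ as

$$\psi(\theta)=\frac1{2\pi}\sum_{k\in\mathbb Z}f_ke^{\mathrm ik\theta},\tag{1}$$

where $\theta$ is great circle distance. Guinness and Fuentes (2016, Theorem 1) proved the equivalence of three statements: the process has $m$ mean square derivatives, $\sum k^{2m}f_k<\infty$, and $\psi^{(2m)}(0)$ exists. Trübner and Ziegel (2017) gave the corresponding condition on the Gegenbauer coefficients.

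For sample paths, the precise results concern Gaussian processes. They include the Hölder regularity theorem of Lang and Schwab (2015), the exact moduli of Lan et al. (2018), and the characterization of almost-Hölder classes by Da Costa et al. (2023). Without Gaussianity, the available conditions on spheres are sufficient ones. Examples are the Kolmogorov–Chentsov theorem of Andreev and Lang (2014), which gives an open range of exponents, and the Sobolev regularity result of Le Gia et al. (2017).

Criteria of Kolmogorov type are known to be optimal over classes of processes defined by an *upper bound* on the increments (Hahn and Klass, 1977; Kôno, 1980; Ibragimov, 1983; Talagrand, 1990). There one is free to choose the covariance of the counterexample, whereas a modeler has already fixed it. Closer to our question are the spectral conditions of Kawata and Kubo (1970) and Kubo (1970) for continuity of weakly stationary processes on the line.

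We determine when an individual covariance function on a sphere guarantees smooth paths under a moment condition of order $p$. Section 2 gives an explicit equivalence that contains the conditions of Guinness and Fuentes as one case. It applies when $p\ge2(d+1)/(d-1)$ or when $\psi$ is valid in one more dimension. Section 3 gives an exact $C^s$ criterion without either assumption, and shows that the explicit test fails in general below this exponent. Section 4 treats parametric families, and Section 5 discusses the results. The theorems are proved in the appendices.

## 2. Sample Path Differentiability on Spheres

Throughout, $d\ge1$, $2\le p<\infty$, and $\psi\ne0$ is a continuous isotropic covariance function on $\mathbb S^d$, extended to $\mathbb R$ by (1). We put $F(k)=\sum_{i\ge k}f_i$ and

$$p_d=\frac{2(d+1)}{d-1}\quad(d\ge2),\qquad p_1=\infty.$$

Let $\mathcal C_p(\psi)$ be the class of real, mean zero processes $Z$ with covariance function $\psi$ for which there is a $\kappa<\infty$ such that

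$$\Big\|\sum c_iZ(x_i)\Big\|_{L^p(\Omega)}\le\kappa\Big\|\sum c_iZ(x_i)\Big\|_{L^2(\Omega)}\tag{2}$$

for all finite linear combinations. The Gaussian process belongs to every $\mathcal C_p(\psi)$, and $\mathcal C_2(\psi)$ contains all mean zero processes with covariance $\psi$. A process is *strictly isotropic* if its finite-dimensional distributions are rotation invariant.

The space $C^s$ consists of functions with $\lfloor s\rfloor$ continuous derivatives, the highest of which are Hölder of order $s-\lfloor s\rfloor$ when $s$ is not an integer. The Sobolev space $W^{m,r}$ consists of functions with weak derivatives up to order $m$ in $L^r$. A process *has paths in* $\mathcal X$ if it has a jointly measurable modification that lies in $\mathcal X$ almost surely. Table 1 assigns two exponents to each space.

| Space $\mathcal X$ | $\gamma$ | $q$ |
|---|---|---|
| $W^{m,r}$, $m\ge1$, $2\le r\le p$ | $m$ | $2$ |
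| $W^{m,r}$, $m\ge1$, $p<r<\infty$ | $m+d/p-d/r$ | $p$ |
| $C^s$, $s=0,1,2,\dots$ | $s+d/p$ | $1$ |
| $C^s$, $s>0$ not an integer | $s+d/p$ | $p$ |

Table 1: Function spaces and their exponents.

**Theorem 1.** *Take $\mathcal X,\gamma,q$ from Table 1, and integers $a\ge0$, $n\ge1$ with $a<\gamma<a+n$. Assume that*

*(a) $p\ge p_d$, or (b) $\psi$ is also positive definite on $\mathbb S^{d+1}$.*

*Then these three statements are equivalent:*

1. *Every process in $\mathcal C_p(\psi)$ has paths in $\mathcal X$.*
2. $\sum_{k\ge1}k^{\gamma q-1}F(k)^{q/2}<\infty$.
3. *$\psi^{(2a)}(0)$ exists, and*
$$\int_0^1\Big|\sum_{i=-n}^n(-1)^i\binom{2n}{n+i}\psi^{(2a)}(i\theta)\Big|^{q/2}\theta^{(a-\gamma)q-1}\,d\theta<\infty.$$

*If they fail, some strictly isotropic process in $\mathcal C_p(\psi)$ has all its measurable modifications outside $\mathcal X$ almost surely. For $\mathcal X=C^s$, each modification of this process is almost surely not $C^s$ on any nonempty open set, and for $s=0$ it is unbounded on every such set. Neither (a) nor (b) is needed for the first row of Table 1.*

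The proof is in Appendix B. In the first row, statement 2 reads $\sum k^{2m}f_k<\infty$, which is the condition of Guinness and Fuentes. That row is essentially known (Scheuerer, 2010; Le Gia et al., 2017). The implication $2\Rightarrow1$ follows the familiar route through embedding theorems (Schilling, 2000; Andreev and Lang, 2014). The new content is the converse in the other rows, which holds for each $\psi$ separately and assumes no decay rate or regular variation.

For example, take $\mathcal X=C^m$ and $p>d$. With $a=m$ and $n=1$, statement 3 says that $\psi^{(2m)}(0)$ exists and

$$\int_0^1\frac{|\psi^{(2m)}(0)-\psi^{(2m)}(\theta)|^{1/2}}{\theta^{1+d/p}}\,d\theta<\infty.$$

On $\mathbb S^2$ this test is exact for every $\psi$ as soon as $p\ge6$.

Mean square differentiability is defined one location at a time, and we can do the same for paths. Call $u$ *$m$ times differentiable at $x$* if, in normal coordinates $v$ centered at $x$, it equals a polynomial plus $o(\|v\|^m)$.

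**Theorem 2.** *Fix $m\ge1$ and $x\in\mathbb S^d$. Consider the property that every strictly isotropic process in $\mathcal C_p(\psi)$ has a modification that is almost surely $m$ times differentiable at $x$.*

1. *If $mp>d$, the property holds if and only if $\psi^{(2m)}(0)$ exists.*
2. *If $mp\le d$ and (a) or (b) holds, the property holds if and only if $\sum_{k\ge1}k^{d/p-1}F(k)^{1/2}<\infty$.*

The proof is in Appendix C. When $mp>d$, this adds an almost sure statement to the three equivalent statements of Guinness and Fuentes. In the second case, a guarantee of continuity is already a guarantee of $m$ derivatives at a given location.

Theorem 1 transfers to covariance functions obtained by restriction from Euclidean space.

**Corollary 1.** *Let $K(\|h\|)=K(0)Ee^{\mathrm i\langle\omega,h\rangle}$ for a spherically symmetric random vector $\omega\in\mathbb R^{d+1}$, and let $\psi(\theta)=K(2\sin(\theta/2))$ on $[0,\pi]$. Suppose that $p\ge p_d$ or that $K$ is valid on $\mathbb R^{d+2}$. Then every process in $\mathcal C_p(\psi)$ has paths in $\mathcal X$ if and only if*
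$$\int_1^\infty t^{\gamma q-1}P(\|\omega\|\ge t)^{q/2}\,dt<\infty.$$

*Proof.* The assumptions give (a) or (b). Let $\chi$ be a unit speed great circle and put $e_\omega(t)=e^{\mathrm i\langle\omega,\chi(t)\rangle}$. Given $\omega$, let $L=k$ with probability $|\hat e_\omega(k)|^2$. By Parseval's identity, $Ee^{\mathrm iL\theta}=\psi(\theta)/\psi(0)$ and

$$E(L^{2i}\mid\omega)=\frac1{2\pi}\int_0^{2\pi}|e_\omega^{(i)}(t)|^2dt\le C_i(1+\|\omega\|)^{2i}.$$

By spherical symmetry, the conditional mean of $L^2$ given $\|\omega\|$ is $\|\omega\|^2/(d+1)$. Lemma 3 in Appendix B now shows that the integral converges exactly when statement 2 holds. □

## 3. Arbitrary Covariance Functions on Spheres

To dispense with (a) and (b), we use the expansion of Schoenberg (1942),

$$\psi(\theta)=\sum_{\ell\ge0}b_\ell G_\ell(\cos\theta),\qquad b_\ell\ge0.$$

Here $G_\ell$ is the Gegenbauer polynomial of index $(d-1)/2$ with $G_\ell(1)=1$, and $G_\ell(\cos\theta)=\cos\ell\theta$ when $d=1$. Norms $\|\cdot\|_r$ and the inner product $(\cdot,\cdot)$ refer to the uniform probability measure $\sigma$ on $\mathbb S^d$. The spherical harmonics of degree $\ell$ form a space of dimension $N_\ell\asymp(1+\ell)^{d-1}$, and the projection $\Pi_\ell$ onto it has kernel $N_\ell G_\ell(\langle x,y\rangle)$.

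Group the degrees into blocks $I_0=\{0,1\}$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge1$. Call a real vector $(\mu_\ell)_{\ell\in I_j}$ *admissible* if $M_\mu=\sum\mu_\ell\Pi_\ell$ satisfies $\|M_\mu g\|_p\le\|g\|_2$ for all real $g$. Define

$$A_j=\max_{\mu\text{ admissible}}\sum_{\ell\in I_j}\mu_\ell\sqrt{N_\ell b_\ell},\qquad B_j=\Big(\sum_{\ell\in I_j}b_\ell\Big)^{1/2}.$$

Admissibility implies $|\mu_\ell|\le1$ and is unaffected by sign changes. The maximum is therefore attained with $0\le\mu_\ell\le1$.

**Theorem 3.** *Let $s\ge0$, with $q=1$ if $s$ is an integer and $q=p$ otherwise. For any $d$, $p$ and $\psi$ as above, every process in $\mathcal C_p(\psi)$ has paths in $C^s$ if and only if $\sum_j(2^{js}A_j)^q<\infty$.*

The proof is in Appendix A. For $p=2$ we may take every $\mu_\ell=1$. Thus *all* mean zero processes with covariance $\psi$ have $C^m$ paths if and only if

$$\sum_{\ell\ge1}\ell^{m+(d-1)/2}\sqrt{b_\ell}<\infty.\tag{3}$$

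For general $p$, we show in Appendix B that

$$2^{j(d/p-1/2)}\sum_{\ell\in I_j}\sqrt{b_\ell}\ \lesssim\ A_j\ \lesssim\ 2^{jd/p}B_j,\qquad\text{and}\quad A_j\asymp2^{jd/p}B_j\ \text{ if }p\ge p_d.\tag{4}$$

So for $p=2$ and for $p\ge p_d$, the order of the coefficients within a block is irrelevant. These are the only such values of $p$.

**Theorem 4.** *Let $2\le p<p_d$ and $\mathcal X=C^s$ with $s\ge0$. There is a $\psi$ on $\mathbb S^d$ for which statement 1 of Theorem 1 holds and statement 2 fails. If $p>2$, it can be chosen so that statement 1 fails after a permutation of the $b_\ell$ within each block.*

The proof is in Appendix D.

## 4. Application to Parametric Families

**Example 1:** The chordal Matérn is the restriction of a function valid on every Euclidean space, with $P(\|\omega\|\ge t)\asymp t^{-2\nu}$. By Corollary 1, it guarantees paths in $\mathcal X$ if and only if $\nu>\gamma$. For $C^s$ the condition is $\nu>s+d/p$.

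Guinness and Fuentes estimated $\nu$ to be close to $3/2$ for climate model temperatures. With $\nu=3/2$ on $\mathbb S^2$, every strictly isotropic process has a modification that is almost surely differentiable at any given location, by Theorem 2. A continuous gradient is guaranteed if and only if $p>4$.

**Example 2:** Let $d=2$ and $f_k=(\alpha^2+k^2)^{-\nu-1/2}\{\log(2+|k|)\}^{-\beta}$, with $\alpha,\nu>0$ and $\beta\ge0$. The case $\beta=0$ is the circular Matérn. The coefficients decrease, so $\psi$ is valid on $\mathbb S^3$ (Gneiting, 2013) and (b) holds. Since $F(k)\asymp k^{-2\nu}(\log k)^{-\beta}$, paths in $\mathcal X$ are guaranteed if and only if

$$\nu>\gamma,\qquad\text{or}\qquad\nu=\gamma\ \text{ and }\ \beta>2/q.$$

In particular, for $\nu=1$ and $1<\beta\le2$, there is a strictly isotropic, mean square differentiable process with this covariance that is unbounded on every spherical cap.

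**Example 3:** The Legendre-Matérn on $\mathbb S^2$ has $b_\ell\asymp(1+\ell)^{-2\nu-1}$. Both bounds in (4) are of order $2^{j(2/p-\nu)}$. By Theorem 3, it guarantees $C^s$ paths if and only if $\nu>s+2/p$.

## 5. Discussion

We have characterized the isotropic covariance functions on spheres that guarantee $C^s$ sample paths under the moment condition (2). On $\mathbb S^2$, the chordal, circular and Legendre-Matérn families have the same threshold for every $s$ and $p$. The use of chordal distance therefore costs nothing in guaranteed path smoothness. For non-Gaussian data, however, the guaranteed order of smoothness is $d/p$ lower than the parameter $\nu$ suggests.

Two limitations remain. When $2<p<p_d$ and (b) fails, the criterion of Theorem 3 is exact but involves a convex maximization in each block, for which we have no closed form. Also, the criteria for $W^{m,r}$ with $r>p$, and for pointwise differentiability with $mp\le d$, are proved necessary only under (a) or (b).

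## Appendix A. Proof of Theorem 3

Implied constants never depend on the block index $j$, and $p'=p/(p-1)$. Let $V_j$ be the span of the harmonics with degrees in $I_j$. We use the following standard facts; see Dai and Xu (2013) for background.

First, $G_\ell(\cos\theta)=E\cos(L_\ell\theta)$ for a symmetric integer-valued variable with $|L_\ell|\le\ell$ and $EL_\ell^2=G_\ell'(1)=\ell(\ell+d-1)/d$. Hence

$$(\ell^2/d)^n\le EL_\ell^{2n}\le\ell^{2n}.\tag{A.1}$$

Second, for Haar probability measure on $O(d+1)$, a polynomial $g$ and $h\in L^2$,

$$\int g(Rx)h(Ry)\,dR=\sum_\ell(\Pi_\ell g,h)\,G_\ell(\langle x,y\rangle).\tag{A.2}$$

Third, let $D^\alpha$ denote an ordered product of $|\alpha|$ of the vector fields $x_i\partial_k-x_k\partial_i$. These fields span every tangent space and preserve $V_j$. For $v\in V_j$ and $1\le r\le\infty$, the Bernstein and Nikolskii inequalities state that

$$\|D^\alpha v\|_r\lesssim2^{j|\alpha|}\|v\|_r,\qquad\|v\|_\infty\lesssim2^{jd/r}\|v\|_r.\tag{A.3}$$

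A unit speed great circle $\chi$ is an integral curve of a combination of these fields with constant coefficients in $[-1,1]$. So for smooth $u$,

$$|(u\circ\chi)^{(n)}(t)|\le\sum_{|\alpha|=n}|D^\alpha u(\chi(t))|.\tag{A.4}$$

Fourth, for finitely many $v_j\in V_j$,

$$\Big\|\sum v_j\Big\|_p\lesssim\Big(\sum\|v_j\|_p^2\Big)^{1/2}.\tag{A.5}$$

To see this, recall the theorem of Bonami and Clerc (1973), due to Marcinkiewicz for $d=1$. If $|h^{(i)}(t)|\le C_i(1+t)^{-i}$ for all $i$, then $\sum h(\ell)\Pi_\ell$ is bounded on $L^p$, with a bound depending only on $d$, $p$ and the $C_i$. Any choice of signs on the blocks with $j$ of one parity extends to such an $h$. For those blocks, $\|\sum v_j\|_p\lesssim\|\sum\pm v_j\|_p$ for all signs. Averaging over signs with the inequalities of Khintchine and Minkowski gives (A.5).

Now let $Z\in\mathcal C_p(\psi)$. For a polynomial $g$, the integral $(Z,g)$ is a mean square limit of Riemann sums. It therefore satisfies (2), and its variance is $\sum b_\ell\|\Pi_\ell g\|_2^2/N_\ell$. These integrals define $\Pi_\ell Z$ and $Z_j=\sum_{\ell\in I_j}\Pi_\ell Z$. The $Z_j$ are mutually uncorrelated, $EZ_j(x)^2=B_j^2$, and $Z(x)=\sum Z_j(x)$ in mean square.

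The first lemma averages over the rotation group, a device familiar from the theory of $p$-summing operators.

**Lemma 1.** *If $Z$ satisfies (2), then $E\|Z_j\|_\infty^p\le\kappa^pA_j^p$.*

*Proof.* Let $\xi=\sum(N_\ell/b_\ell)^{1/2}\Pi_\ell Z$, summed over $\ell\in I_j$ with $b_\ell>0$. By (2), $E|(\xi,g)|^p\le\kappa^p\|g\|_2^p$ for every nonrandom $g$. Let $x^*$ be a measurable choice of a point maximizing $|Z_j|$. Choose a random variable $w$ with $E|w|^{p'}=1$ and $E[wZ_j(x^*)]=(E\|Z_j\|_\infty^p)^{1/p}$. Set

$$\mu_\ell=N_\ell^{-1}E[w\,\Pi_\ell\xi(x^*)],\qquad\text{so that}\qquad E[wZ_j(x^*)]=\sum_{\ell\in I_j}\mu_\ell\sqrt{N_\ell b_\ell}.$$

It remains to show that $\mu/\kappa$ is admissible. Put $y=x^*$ in (A.2), integrate against $w\,\xi(x)\,d\sigma(x)$, and take expectations. For $g\in V_j$ this gives

$$(M_\mu g,h)=E\int(\xi,g\circ R)\;w\,h(Rx^*)\,dR.$$

For each fixed value of $x^*$, the point $Rx^*$ is uniform. By Hölder's inequality the right side is at most $\kappa\|g\|_2\|h\|_{p'}$. Hence $\|M_\mu g\|_p\le\kappa\|g\|_2$. □

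The converse uses randomly placed zonal functions, as in the models of Alegría et al. (2020) and Greco and Marinucci (2026). We differentiate them with respect to their center and weight them by the maximizers defining $A_j$.

**Lemma 2.** *Let $\mathcal X$ be in one of the last three rows of Table 1, and put $\tau=\gamma-d/p$. If $\sum(2^{j\tau}A_j)^q=\infty$, then $\mathcal C_p(\psi)$ contains a strictly isotropic process with the irregularity properties stated in Theorem 1. Neither (a) nor (b) is required.*

*Proof.* In this proof, let $n=m$ if $\mathcal X=W^{m,r}$ and $n=\lceil s\rceil$ if $\mathcal X=C^s$.

*Step 1: a peak for each block.* Let $\mu_\ell\in[0,1]$ attain $A_j$ in each block. Let $\chi(t)=R(\cos t,\sin t,0,\dots,0)$ with $R$ Haar distributed. For $j\ge1$, define

$$u_j(x)=2^{-(j+1)n}\,\partial_t^n\Big|_{t=0}\sum_{\ell\in I_j}\mu_\ell\sqrt{N_\ell b_\ell}\,G_\ell(\langle x,\chi(t)\rangle).$$

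By (A.2),

$$E\big[G_\ell(\langle x,\chi(t)\rangle)G_k(\langle y,\chi(t')\rangle)\big]=\mathbf 1_{\ell=k}\,N_\ell^{-1}G_\ell(\langle x,y\rangle)G_\ell(\cos(t-t')).$$

Differentiating in $t$ and $t'$ shows that the $u_j$ are uncorrelated, with Schoenberg coefficients

$$b_\ell\,\mu_\ell^2\,4^{-(j+1)n}EL_\ell^{2n}\le b_\ell,\qquad\ell\in I_j.\tag{A.6}$$

For $|t|\le2^{-j-1}$ we have $\cos(L_\ell t)\ge1/2$, so by (A.1),

$$(u_j\circ\chi)^{(n)}(t)=2^{-(j+1)n}\sum_{\ell\in I_j}\mu_\ell\sqrt{N_\ell b_\ell}\,E[L_\ell^{2n}\cos(L_\ell t)]\gtrsim2^{jn}A_j.\tag{A.7}$$

*Step 2: moments.* Fix a functional $\Phi u=\sum c_iu(x_i)$, and let

$$g_j=\sum_{\ell\in I_j}\sqrt{N_\ell b_\ell}\sum_ic_iG_\ell(\langle x_i,\cdot\rangle).$$

Then $\sum_j\|g_j\|_2^2=\sum_{i,k}c_ic_k\psi(\theta(x_i,x_k))$. For a finite set $J$, we have $\Phi\sum_Ju_j=(v\circ\chi)^{(n)}(0)$, where $v=\sum_J2^{-(j+1)n}M_\mu g_j$. Since $\chi(0)$ is uniform, (A.4), (A.5), (A.3) and admissibility give

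$$\Big\|\Phi\sum_Ju_j\Big\|_{L^p(\Omega)}\le\sum_{|\alpha|=n}\|D^\alpha v\|_p\lesssim\Big(\sum_J\|M_\mu g_j\|_p^2\Big)^{1/2}\le\Big(\sum_J\|g_j\|_2^2\Big)^{1/2}.\tag{A.8}$$

The constant does not depend on $J$ or $\Phi$.

*Step 3: the process.* We choose disjoint finite sets $J_i$ of positive integers, and numbers $\pi_i\in(0,1]$, such that

$$\sum_i\pi_i=\infty,\qquad H_i:=\pi_i^{-1/p}\sum_{j\in J_i}2^{j\tau}A_j\to\infty.$$

If $q=1$, take $\pi_i=1$ and sufficiently long consecutive intervals $J_i$. If $q=p$, list the indices $j\ge1$ with $A_j>0$ as $j_1<j_2<\cdots$. Take $J_i=\{j_i\}$ and $\pi_i=z_i/(z_1+\dots+z_i)$, where $z_i=(2^{j_i\tau}A_{j_i})^p$. Then $H_i^p=z_1+\dots+z_i\to\infty$, and $\sum\pi_i=\infty$ by the Abel–Dini theorem.

Let $\eta_i=\pm\pi_i^{-1/p}$ with probability $\pi_i/2$ each, and $\eta_i=0$ otherwise. Then $E|\eta_i|^p=1$ and $E\eta_i^2\le1$. Put $T_i=\eta_i\sum_{j\in J_i}u_j$, using one random great circle $\chi_i$ for all $j\in J_i$. Take all the $\eta_i$ and $\chi_i$ independent. By (A.6), there is an independent isotropic Gaussian process $Y$ such that

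$$Z=Y+\sum_iT_i$$

has covariance exactly $\psi$. This process is strictly isotropic. By the Marcinkiewicz–Zygmund inequality and (A.8),

$$\|\Phi Z\|_{L^p(\Omega)}^2\lesssim\|\Phi Y\|_{L^p(\Omega)}^2+\sum_i\|\Phi T_i\|_{L^p(\Omega)}^2\lesssim\sum_j\|g_j\|_2^2=E(\Phi Z)^2.$$

Hence $Z\in\mathcal C_p(\psi)$.

*Step 4: large summands.* Fix an open cap $Q$, and let $Q'$ be the concentric cap of half the radius. For $\mathcal X=C^s$, define

$$[u]=\sup t^{-s}|\Delta_t^n(u\circ\chi)(0)|,$$

where $\Delta_t^n$ is the $n$th forward difference. The supremum runs over a countable dense set of the pairs $(\chi,t)$ with $0<t<1$ and $\chi([0,nt])\subset Q$. For continuous $u$ it equals the supremum over all such pairs, and it is finite if $u$ is $C^s$ near $\overline Q$. For $\mathcal X=W^{m,r}$, let $[u]$ be the Sobolev norm, which is a lower semicontinuous map from $L^2$ to $[0,\infty]$.

Suppose that $\eta_i\ne0$ and $\chi_i(0)\in Q'$, with $i$ large. Then $[T_i]\gtrsim H_i$ in each case:

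- If $s$ is an integer, then $[T_i]\ge|(T_i\circ\chi_i)^{(n)}(0)|$, and we sum (A.7) over $J_i$.
- If $s$ is not an integer, take $j=j_i$ and $t=2^{-j-1}/n$. By (A.7), $\Delta_t^n(u_j\circ\chi_i)(0)\gtrsim A_j$.
- In the Sobolev case, (A.3), (A.4) and (A.7) give $[u_j]\gtrsim2^{-jd/r}\sum_{|\alpha|=m}\|D^\alpha u_j\|_\infty\gtrsim2^{j\tau}A_j$.

These events are independent and have probabilities $\pi_i\sigma(Q')$. By the Borel–Cantelli lemma, $\sup_i[T_i]=\infty$ almost surely.

*Step 5: no cancellation.* We use Lévy's reflection argument. Given $M$, let $\iota$ be the first index with $[T_\iota]>M$. Sign changes do not affect $\iota$, so $Z'=Z-2T_\iota$ has the same law as $Z$. Since $[Z]+[Z']>2M$, we get $P([Z]>M)\ge1/2$. Therefore $P([Z]=\infty)\ge1/2$.

The $T_i$ and the blocks $Y_j$ are independent and smooth, so $\{[Z]=\infty\}$ is a tail event and has probability one. In the Sobolev case, a measurable modification agrees almost surely with $Z$ as an element of $L^2$. In the $C^s$ case, $[Z]$ depends on countably many values, so it is the same for all modifications. Letting $Q$ range over a countable base of caps completes the proof. □

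*Proof of Theorem 3.* Necessity is Lemma 2. Conversely, if the series converges, Lemma 1 gives $\sum(2^{js}\|Z_j\|_\infty)^q<\infty$ almost surely. For integer $s$, (A.3) shows that $\sum Z_j$ converges in $C^s$. Otherwise $\|Z_j\|_\infty=O(2^{-js})$, so the series converges in $C^{\lfloor s\rfloor}$. For $|\alpha|=\lfloor s\rfloor$ and $\theta=\theta(x,y)$, with a random constant,

$$\sum_j|D^\alpha Z_j(x)-D^\alpha Z_j(y)|\lesssim\sum_j2^{j(|\alpha|-s)}\min(1,2^j\theta)\lesssim\theta^{s-|\alpha|}.$$

In both cases $\sum Z_j$ is the required modification. □

## Appendix B. Proof of Theorem 1

Normalize $\psi(0)=1$, and let $P(L=k)=f_k/2\pi$. For a random variable $\rho\ge0$, write $\rho\in\Lambda$ if the sequence $2^{j\gamma}P(\rho\ge2^j)^{1/2}$, $j\ge0$, is in $\ell^q$. This is equivalent to $\int_1^\infty t^{\gamma q-1}P(\rho\ge t)^{q/2}dt<\infty$, so it is unaffected by rescaling $\rho$. By Young's convolution inequality, the tails may be replaced by $P(2^j\le\rho<2^{j+1})$. Statement 2 says that $|L|\in\Lambda$.

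**Lemma 3.** *Suppose that $E(L^2\mid\rho)\ge c\rho^2$ with $c>0$, and that $E(L^{2i}\mid\rho)\le C_i(1+\rho)^{2i}$ for all $i$. Then $|L|\in\Lambda$ if and only if $\rho\in\Lambda$.*

*Proof.* On $\{\rho\ge1\}$, the Paley–Zygmund inequality bounds $P(L^2\ge c\rho^2/2\mid\rho)$ below by a positive constant. So $|L|\in\Lambda$ implies $\rho\in\Lambda$. For an integer $i>\gamma$, Markov's inequality gives

$$P(|L|\ge2^j)^{1/2}\lesssim2^{-ji}+\sum_{k\ge0}\min(1,2^{(k-j)i})P(\rho\ge2^k)^{1/2},$$

and Young's inequality gives the converse. □

Apply the lemma with $P(\rho=\ell)=b_\ell$ and $L=L_\rho$, using (A.1). It shows that statement 2 is equivalent to

$$\sum_j(2^{j\gamma}B_j)^q<\infty.\tag{B.1}$$

*Proof of (4).* Let $g=\sum_{I_j}\sqrt{N_\ell b_\ell}\,G_\ell(\langle x,\cdot\rangle)$, so that $\|g\|_2=B_j$. For the maximizing $\mu$, (A.3) gives $A_j=M_\mu g(x)\lesssim2^{jd/p}B_j$.

By (A.3) and Hölder's inequality, $\|v\|_p\lesssim2^{jd(1/2-1/p)}\|v\|_2$ on $V_j$. A small constant multiple of $\mu_\ell=2^{-jd(1/2-1/p)}$ is therefore admissible, which gives the general lower bound.

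For $p\ge p_d$, Sogge (1988) proved that $\|\Pi_\ell g\|_p\lesssim(1+\ell)^{(d-1)/2-d/p}\|\Pi_\ell g\|_2$. If $B_j>0$, the triangle and Cauchy–Schwarz inequalities show that a small constant multiple of

$$\mu_\ell=2^{j(d/p-(d-1)/2)}\sqrt{b_\ell}/B_j$$

is admissible. This gives $A_j\gtrsim2^{jd/p}B_j$. □

*Proof of Theorem 1.* $2\Leftrightarrow3$: Statement 2 implies $EL^{2a}<\infty$ because $\gamma>a$. By the theorem of Guinness and Fuentes, this is equivalent to the existence of $\psi^{(2a)}(0)$. So we may assume it and differentiate (1) term by term. The integral in statement 3 becomes $\int_0^1(\theta^{-\gamma}H(\theta))^q\,d\theta/\theta$, where

$$H(\theta)=\{Eh(L\theta)^2\}^{1/2},\qquad h(t)=|t|^a|2\sin(t/2)|^n.$$

For $2^{-j}\le\theta\le2^{1-j}$,

$$H(\theta)\lesssim\sum_{k\ge0}\min\big(2^{(k-j)a},2^{(k-j)(a+n)}\big)P(|L|\ge2^k)^{1/2}.$$

Since $a<\gamma<a+n$, Young's inequality gives $2\Rightarrow3$. The average of $h$ over $[t,2t]$ is bounded below for $t\ge1$. Minkowski's integral inequality then yields

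$$2^j\int_{2^{-j}}^{2^{1-j}}H(\theta)\,d\theta\gtrsim P(|L|\ge2^j)^{1/2},$$

and Jensen's inequality gives $3\Rightarrow2$.

$2\Rightarrow1$: For $C^s$, combine (B.1), (4) and Theorem 3. For the Sobolev spaces, note that $\sum B_j<\infty$. Thus $\sum Z_j(x)$ converges almost surely at each $x$ and defines a measurable modification. Fix $|\alpha|\le m$.

Suppose $r\le p$. Applying (A.3) to the function $x\mapsto E[\zeta Z_j(x)]$, where $E\zeta^2=1$, shows that $E(D^\alpha Z_j(x))^2\lesssim4^{jm}B_j^2$. By (2), for finite $J$,

$$E\Big\|\sum_JD^\alpha Z_j\Big\|_p^p\lesssim\Big(\sum_J4^{jm}B_j^2\Big)^{p/2}.$$

So $\sum Z_j$ converges in $L^p(\Omega;W^{m,p})$, and $W^{m,p}\subset W^{m,r}$.

Suppose $r>p$, and put $v_j=D^\alpha Z_j$ and $\beta=d/p-d/r$. Since $E\|Z_j\|_p^p\le\kappa^pB_j^p$, the quantity $M^p=\sum(2^{j\beta}\|v_j\|_p)^p$ is almost surely finite. Then $w=\sup_j2^{j\beta}|v_j|$ is in $L^p$. By (A.3) and Hedberg's method of splitting the sum,

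$$\sum_j|v_j|\lesssim\sum_j\min(2^{-j\beta}w,\,2^{jd/r}M)\lesssim w^{p/r}M^{1-p/r}\in L^r.$$

So $\sum Z_j$ converges in $W^{m,r}$.

$1\Rightarrow2$: Suppose that (B.1) fails. In the first row of Table 1, take $Z$ Gaussian. Then $\sum\ell^{2m}\|\Pi_\ell Z\|_2^2$ is a sum of squares of independent centered Gaussian variables with total mean $\sum\ell^{2m}b_\ell=\infty$. It diverges almost surely, so $Z\notin W^{m,2}$, and $W^{m,2}\supset W^{m,r}$.

In the other rows, it suffices to verify the hypothesis of Lemma 2. Under (a), it follows from (4).

Under (b), write $\psi=\sum\tilde b_i\tilde G_i(\cos\theta)$ for the expansion on $\mathbb S^{d+1}$, and define $\tilde B_j$ accordingly. Statement 2, with $\gamma$ and $q$ fixed, does not involve the dimension. Hence (B.1) also fails for $\tilde B_j$. Gegenbauer's connection formula (DLMF, 18.18.16, or 18.5.11 when $d=1$) reads

$$\tilde G_i=\sum_{0\le k\le i/2}\frac{(d/2)_{i-k}}{((d+1)/2)_{i-k}}\cdot\frac{(1/2)_k}{k!}\cdot\frac{i!\,N_{i-2k}}{(d)_i}\;G_{i-2k},$$

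where $(\cdot)_k$ is the rising factorial. The three factors are positive. If $i\in I_{j+1}$ and $i-2k\in I_j$, the first two are $\gtrsim2^{-j/2}$ and the third is $\asymp1$.

One parity class of $I_{j+1}$ carries at least half of $\tilde B_{j+1}^2$. Therefore $b_\ell\gtrsim2^{-j}\tilde B_{j+1}^2$ for the half of the degrees $\ell\in I_j$ with that parity. The lower bound in (4) gives $A_j\gtrsim2^{jd/p}\tilde B_{j+1}$, and Lemma 2 applies. □

## Appendix C. Proof of Theorem 2

*Necessity.* If a modification of the Gaussian process is almost surely $m$ times differentiable at $x=\chi(0)$, then $t^{-m}\Delta_t^m(Z\circ\chi)(0)$ converges almost surely along $t=1/i$. The variances $E(2\sin(Lt/2)/t)^{2m}$ are then bounded, so $EL^{2m}<\infty$ by Fatou's lemma. This proves necessity in part 1. If the series in part 2 diverges, Theorem 1 with $\mathcal X=C^0$ supplies a strictly isotropic process whose modifications are unbounded near $x$.

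*Sufficiency.* In both parts $\sum2^{jd/p}B_j<\infty$. By Lemma 1 and (4), $Z=\sum Z_j$ converges uniformly almost surely, and its law on $C^0$ is rotation invariant. The set of pairs $(u,y)$ such that $u$ is $m$ times differentiable at $y$ is the projection of a Borel set, hence universally measurable. By Fubini's theorem and invariance, it suffices to show that almost every path is $m$ times differentiable almost everywhere.

If $mp>d$, the paths lie in $W^{m,p}$ by Theorem 1. A continuous function in $W^{m,p}$ with $mp>d$ is $m$ times differentiable almost everywhere (Calderón and Zygmund, 1961).

Now let $m\le\gamma=d/p$. For $v\in V_j$, consider Peetre's maximal function

$$v^*(y)=\sup_z|v(z)|\,(1+2^j\theta(y,z))^{-\gamma}.$$

Cover the sphere by caps of radius $2^{-j}$ with bounded overlap, and let $M_i$ be the maximum of $|v|$ on the $i$th cap. Sobolev's inequality on each cap and (A.3) give

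$$2^{-jd}\sum_iM_i^p\lesssim\sum_{|\alpha|\le d}2^{-j|\alpha|p}\|D^\alpha v\|_p^p\lesssim\|v\|_p^p.$$

If $v^*(y)>t$, then for some $i$ the point $y$ is within $2^{-j}(M_i/t)^{p/d}$ of the $i$th center. Hence $\sigma(v^*>t)\lesssim t^{-p}\|v\|_p^p$, and so $\|v^*\|_1\lesssim\|v\|_p$.

Put $U_j=\sum_{|\alpha|\le m}2^{j(\gamma-|\alpha|)}(D^\alpha Z_j)^*$. Then $E\sum\|U_j\|_1\lesssim\sum2^{j\gamma}B_j<\infty$. So almost surely, $\sum U_j(y)<\infty$ at almost every $y$. Fix such a $y$, let $\chi$ be any great circle with $\chi(0)=y$, and put $h_j=Z_j\circ\chi$. By (A.4),

$$|h_j^{(i)}(t)|\le2^{j(i-\gamma)}(1+2^jt)^\gamma U_j(y),\qquad0\le i\le m,\quad0\le t\le1.$$

In particular, the Taylor polynomials of order $m$ of the $Z_j$ at $y$ are summable.

Let $r_j(t)$ be the Taylor remainder of $h_j$ of order $m$. If $2^jt\le1$, the bound for $i=m$ gives $|r_j(t)|\lesssim t^mU_j(y)$. If $2^jt>1$, bounding $h_j(t)$ and each Taylor term separately gives $|r_j(t)|\lesssim t^\gamma U_j(y)\le t^mU_j(y)$. For each $j$, $r_j(t)=o(t^m)$ uniformly in $\chi$. By dominated convergence, $\sum r_j(t)=o(t^m)$ uniformly in $\chi$. □

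## Appendix D. Proof of Theorem 4

Here $\gamma=s+d/p$. For $p=2$, take $b_{2^j}=4^{-j\gamma}$ and all other coefficients zero. Then (B.1) fails, while $2^{js}A_j\asymp2^{-j/2}$, so Theorem 3 applies.

Let $2<p<p_d$, so that $\varepsilon=(d+1)/(2p)-(d-1)/4>0$. Fix $\delta=2^{-i}$ with $i\ge1$, and let $\lambda=2^j$ be large in terms of $\delta$. For $S\subset I_j$ with $|S|=\delta\lambda$, let $A(S)$ be the value of $A_j$ when $b_\ell=\mathbf 1_S(\ell)/|S|$. We find two such sets with

$$A(S)\lesssim\delta^\varepsilon\lambda^{d/p},\qquad A(S')\gtrsim\lambda^{d/p},\tag{D.1}$$

where the constants do not depend on $\delta$.

*An interval.* Take $S=\{\lambda\le\ell<(1+\delta)\lambda\}$. We adapt Knapp's example from Fourier restriction theory. Let

$$U=\{(v_1,v')\in\mathbb R\times\mathbb R^{d-1}:|v_1|\le1/(3\delta),\ \|v'\|\le1/(3\sqrt\delta)\}.$$

In normal coordinates, put $g(v/\lambda)=\lambda^d|U|^{-1}e^{\mathrm iv_1}\mathbf 1_U(v)$. Then $\|g\|_{p'}\lesssim\lambda^{d/p}\delta^{(d+1)/(2p)}$.

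The Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) states that $G_\ell(\cos(t/\ell))\to\int_{\mathbb S^{d-1}}e^{\mathrm it\omega_1}d\omega$ locally uniformly, where $d\omega$ is the uniform probability measure. Also, $\lambda$ times the distance between the points with coordinates $v/\lambda$ and $w/\lambda$ tends to $\|v-w\|$, uniformly on $U\times U$. Thus, uniformly in $\ell\in S$ as $\lambda\to\infty$,

$$\frac{\|\Pi_\ell g\|_2^2}{N_\ell}=c_d\int_{\mathbb S^{d-1}}\Big|\frac1{|U|}\int_Ue^{\mathrm i\langle e_1-\ell\omega/\lambda,\,v\rangle}dv\Big|^2d\omega+o(1),$$

where $c_d>0$ and $e_1=(1,0,\dots,0)$. If $\|\omega-e_1\|\le\sqrt\delta$, the phase is at most $1$ in absolute value on $U$, so the inner average has modulus at least $1/2$. Hence $\|\Pi_\ell g\|_2^2\gtrsim N_\ell\delta^{(d-1)/2}$ for large $\lambda$.

For admissible $\mu$, duality gives $\|M_\mu g\|_2\le2\|g\|_{p'}$, so $\sum_SN_\ell\mu_\ell^2\lesssim\lambda^{2d/p}\delta^{2\varepsilon}$. The Cauchy–Schwarz inequality gives the first bound in (D.1).

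*A scattered set.* Divide $I_j$ into $\delta\lambda$ runs of length $1/\delta$. Form $S'$ by choosing one degree uniformly and independently from each run. Write $\Pi_{S'}=\sum_{S'}\Pi_\ell$, and define $\Pi_{I_j}$ likewise.

The kernel of $\Pi_{S'}-\delta\Pi_{I_j}$ is a trigonometric polynomial in $\theta$ of degree less than $2\lambda$. At each $\theta$ it is a sum of at most $\lambda$ independent centered terms of size $O(\lambda^{d-1})$. By Hoeffding's inequality, its modulus exceeds $\lambda^{d-1/4}$ with probability at most $2e^{-c\sqrt\lambda}$. By Bernstein's inequality, its supremum is at most twice its maximum over a grid of $O(\lambda)$ points. So for some $S'$ the kernel is bounded by $2\lambda^{d-1/4}$.

The kernel of $\Pi_{I_j}$ is $O(\lambda^d)$, and both operators have norm at most one on $L^2$. The Riesz–Thorin theorem gives, for large $\lambda$,

$$\|\Pi_{S'}\|_{2\to p}^2=\|\Pi_{S'}\|_{p'\to p}\lesssim\delta\lambda^{d(1-2/p)}+\lambda^{(d-1/4)(1-2/p)}\lesssim\delta\lambda^{d(1-2/p)}.$$

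A small constant multiple of $\delta^{-1/2}\lambda^{d/p-d/2}\mathbf 1_{S'}$ is therefore admissible. This gives the second bound in (D.1).

Finally, for each $\delta=2^{-i}$ choose a sufficiently large $j_i$, increasing in $i$, with corresponding sets $S_i$ and $S_i'$. Put $b_\ell=4^{-j_i\gamma}/|S_i|$ on $S_i$, and $b_\ell=0$ elsewhere. Then $2^{j_i\gamma}B_{j_i}=1$, so statement 2 fails. Since $2^{j_is}A_{j_i}\lesssim2^{-i\varepsilon}$, statement 1 holds by Theorem 3. After the coefficients are moved from $S_i$ to $S_i'$, we have $2^{j_is}A_{j_i}\gtrsim1$, and statement 1 fails. □

## References

Alegría, A., Emery, X., Lantuéjoul, C., 2020. The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the d-sphere. Statistics and Computing 30, 1403–1418.

Andreev, R., Lang, A., 2014. Kolmogorov–Chentsov theorem and differentiability of random fields on manifolds. Potential Analysis 41, 761–769.

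Bonami, A., Clerc, J.-L., 1973. Sommes de Cesàro et multiplicateurs des développements en harmoniques sphériques. Transactions of the American Mathematical Society 183, 223–263.

Calderón, A.P., Zygmund, A., 1961. Local properties of solutions of elliptic partial differential equations. Studia Mathematica 20, 171–225.

Da Costa, N., Pförtner, M., Da Costa, L., Hennig, P., 2023. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886.

Dai, F., Xu, Y., 2013. Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer.

DLMF. NIST Digital Library of Mathematical Functions. https://dlmf.nist.gov/.

Gneiting, T., 2013. Strictly and non-strictly positive definite functions on spheres. Bernoulli 19, 1327–1349.

Greco, G., Marinucci, D., 2026. Sparsity for isotropic spherical random fields. arXiv:2601.21535.

Guinness, J., Fuentes, M., 2016. Isotropic covariance functions on spheres: some properties and modeling considerations. Journal of Multivariate Analysis 143, 143–152.

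Hahn, M.G., Klass, M.J., 1977. Sample-continuity of square-integrable processes. Annals of Probability 5, 361–370.

Ibragimov, I.A., 1983. On smoothness conditions for trajectories of random functions. Theory of Probability and Its Applications 28.

Kawata, T., Kubo, I., 1970. Sample properties of weakly stationary processes. Nagoya Mathematical Journal 39, 7–21.

Kôno, N., 1980. Sample path properties of stochastic processes. Journal of Mathematics of Kyoto University 20, 295–313.

Kubo, I., 1970. On a necessary condition for the sample path continuity of weakly stationary processes. Nagoya Mathematical Journal 38, 103–111.

Lan, X., Marinucci, D., Xiao, Y., 2018. Strong local nondeterminism and exact modulus of continuity for spherical Gaussian fields. Stochastic Processes and their Applications 128, 1294–1315.

Lang, A., Schwab, C., 2015. Isotropic Gaussian random fields on the sphere: regularity, fast simulation and stochastic partial differential equations. Annals of Applied Probability 25, 3047–3094.

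Le Gia, Q.T., Sloan, I.H., Wang, Y.G., Womersley, R.S., 2017. Needlet approximation for isotropic random fields on the sphere. Journal of Approximation Theory 216, 86–116.

Scheuerer, M., 2010. Regularity of the sample paths of a general second order random field. Stochastic Processes and their Applications 120, 1879–1897.

Schilling, R.L., 2000. Sobolev embedding for stochastic processes. Expositiones Mathematicae 18, 239–242.

Schoenberg, I.J., 1942. Positive definite functions on spheres. Duke Mathematical Journal 9, 96–108.

Sogge, C.D., 1988. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. Journal of Functional Analysis 77, 123–138.

Szegő, G., 1975. Orthogonal Polynomials. 4th ed., American Mathematical Society.

Talagrand, M., 1990. Sample boundedness of stochastic processes under increment conditions. Annals of Probability 18, 1–49.

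Trübner, M., Ziegel, J.F., 2017. Derivatives of isotropic positive definite functions on spheres. Proceedings of the American Mathematical Society 145, 3017–3031.
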